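# Rigidity of the strengthened null space condition in convex composite multi-objective programming

Claude

*Autonomous unpublished manuscript*

Jeyakumar and Yang obtained properly efficient solutions of convex composite multi-objective programs over a convex set $C$ under a strengthened null space condition. We ask how nonlinear the inner map can be under this condition when $C$ is bounded. For a strictly convex body in $\mathbb R^d$, $d\ge2$, with $C^2$ boundary, the condition forces every $C^2$ inner map to be affine if and only if the Gauss curvature vanishes at no more than one point. The class $C^2$ of inner maps cannot be enlarged to $C^{1,1}$, even on a Euclidean ball. Two results hold for locally Lipschitz and Gâteaux differentiable inner maps satisfying the condition. Those of rank $d$ are affine on every convex body in $\mathbb R^d$. On the unit ball of a uniformly convex Banach space, the program reduces exactly to its linearization at the centre.

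*Key words:* Convex composite functions, multi-objective problems, null space condition, hidden convexity, linearization, Gauss curvature.

## 1. Introduction

Let $C$ be a convex subset of a Banach space $X$. Jeyakumar and Yang [10] studied the problem

$$\text{(P)}\qquad \text{V-minimize}\quad (f_1(F_1(x)),\dots,f_p(F_p(x)))$$

$$\text{subject to}\quad x\in C,\quad g_j(G_j(x))\le0,\ \ j=1,\dots,m.$$

We take the outer functions $f_i,g_j:\mathbb R^n\to\mathbb R$ to be convex. The *inner map*

$$K=(F_1,\dots,F_p,G_1,\dots,G_m):X\to\mathbb R^N,\qquad N=n(p+m),$$

is assumed throughout to be locally Lipschitz and Gâteaux differentiable near $C$. Theorem 3.2 of [10] shows that Kuhn–Tucker points with positive objective multipliers are properly efficient under the following *strengthened null space condition*: for all $x,a\in C$ there is $\mu\in C-a$ with $K(x)-K(a)=K'(a)\mu$. In terms of the linearization $L_a(x)=K(a)+K'(a)(x-a)$, it reads

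$$K(C)\subset L_a(C)\qquad\text{for every }a\in C.\tag{SNC}$$

The purpose of the condition is to reach beyond convex programs, and sometimes it does.

**Example 1.1.** If $C=X$, then (SNC) holds whenever $K'(a)$ is surjective for every $a$.

**Example 1.2.** On $C=[0,1]^3$ let $K(x)=x_3x_1+(1-x_3)x_2$. Then $K(C)=[0,1]$ and $L_a(t,t,a_3)=t$, so (SNC) holds.

**Example 1.3.** On the lens $C=\{x\in\mathbb R^2\mid |x_1|+x_2^2\le1\}$ let $K(x)=x_1+x_2^2$. Then $K(C)=[-1,1]$, $L_a(1-a_2^2,a_2)=1$ and $L_a(-1,0)\le-1$, so (SNC) holds.

The nonlinear classes of examples in [10] are posed on the whole space. On which bounded sets does (SNC) admit a nonlinear inner map? The question has a second meaning, because (SNC) holds exactly when linearizing $K$ always produces a relaxation of (P) (Theorem 2.1). It is therefore the condition under which lower bounds of Frank–Wolfe type [7, 18] are valid for all convex outer functions.

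For maps satisfying (SNC) we prove the following.

(i) If $C\subset\mathbb R^d$, $d\ge2$, is a strictly convex body with $C^2$ boundary, then all such maps of class $C^2$ are affine on $C$ if and only if the Gauss curvature vanishes at no more than one point (Theorem 6.1).

(ii) If $C\subset\mathbb R^d$ is any convex body and $K(C)$ has dimension $d$, then $K$ is affine on $C$ (Theorem 4.1).

(iii) If $C$ is the unit ball of a uniformly convex space, then $K(C)=L_0(C)$, and $K$ agrees with $L_0$ at the least-norm solution of $L_0(x)=z$ for every $z\in K(C)$ (Theorem 3.1).

On the Euclidean ball there are nonaffine examples of class $C^{1,1}$ of every rank from $1$ to $d-1$ (Example 3.1). On that set, then, (SNC) covers nonconvex problems only because the model allows inner maps that are not $C^2$.

Conditions of this kind originate in Hanson's invexity [6], the representation condition of Jahn and Sachs [8], and the scalar null space condition of Jeyakumar [9]. Later work has studied related equality conditions [1], constructed kernels explicitly [12], and examined when such generalizations are trivial [19]. The effect of a parametrization on stationary points is characterized in [11], and algorithms for problems with hidden convexity are analysed in [5]. We know of no earlier result that relates the existence of nonlinear examples to the shape of $C$.

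The closest work in method concerns $C^2$ functions satisfying the Polyak–Łojasiewicz inequality. Their minimizers form a manifold (Rebjock and Boumal [14]). If the inequality is global and this manifold is compact, it is a point for topological reasons [2, 3]. We borrow this two-step idea in Section 5, where the boundary need only be $C^1$ and one boundary point is exempt from the local hypotheses.

Section 2 interprets (SNC) and proves a lemma on tangent minorants. Sections 3 and 4 treat balls and maps of full rank. Section 5 proves rigidity for $C^2$ maps, and Section 6 proves the converse.

## 2. Linearized problems and tangent minorants

Let $(\mathrm P_a)$ be the convex problem obtained from (P) by replacing $K$ with $L_a$. We call it a *relaxation* of (P) if, for every feasible $x$ of (P), some feasible point of $(\mathrm P_a)$ is at least as good as $x$ in every objective.

**Theorem 2.1.** *Condition* (SNC) *holds if and only if $(\mathrm P_a)$ is a relaxation of* (P) *for every $a\in C$ and every choice of convex outer functions.*

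**Proof.** Under (SNC), given $x$, take $y\in C$ with $L_a(y)=K(x)$. Conversely, given $x\in C$, choose $f_i=|\cdot-F_i(x)|$ and $g_j=|\cdot-G_j(x)|$. Then $x$ is feasible with objective vector $0$. A feasible point $y$ of $(\mathrm P_a)$ that is at least as good satisfies $L_a(y)=K(x)$. □

A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. We refer to [16] for standard facts about convex bodies. The *rank* of $K$ is the dimension of the affine hull of $K(C)$. The symbol $L_a$ always denotes the linearization of the map under discussion.

Condition (SNC) is preserved when $K$ is followed by an affine map. In particular, if $\phi$ is a component of $K$ and $C$ is a convex body, then both $u=\phi-\min_C\phi$ and $u=\max_C\phi-\phi$ satisfy

$$\min_C u=0,\qquad \min_C L_x\le0\quad\text{for every }x\in C.\tag{2.1}$$

**Lemma 2.1.** *Let $u$ be $C^1$ near a convex body $C$ and satisfy* (2.1). *For every $a\in C$ there is $w\in C$ with $u(w)=0$ and $L_w(a)\le u(a)$.*

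**Proof.** For $0<s\le1$ let $C_s=sa+(1-s)C$ and $M(s)=\min_{C_s}u$. The function $M$ is continuous, and $M(1)=u(a)$.

Let $x$ attain $M(s)$, and choose $y\in C$ with $L_x(y)\le0$. Since $(1-\varepsilon)x+\varepsilon y\in C_{(1-\varepsilon)s}$, we have

$$M((1-\varepsilon)s)\le(1-\varepsilon)M(s)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

Thus the continuous function $M(s)/s$ has nonnegative lower left Dini derivative everywhere. It is therefore nondecreasing, and $M(s)\le su(a)$.

Choose $y_s\in C$ with $u(y_s+s(a-y_s))\le su(a)$. As $u(y_s)\ge0$, the mean value theorem gives $u'(\zeta_s)(a-y_s)\le u(a)$ for some $\zeta_s$ with $\zeta_s-y_s\to0$ as $s\downarrow0$. Any cluster point $w$ of $y_s$ satisfies $u(w)=0$ and $u'(w)(a-w)\le u(a)$. □

## 3. Convex composite programs on balls

Every centrally symmetric convex body, such as a box, is a translate of the unit ball of a norm. The following result therefore applies to all such bodies.

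**Theorem 3.1.** *Let $C$ be the closed unit ball of a Banach space $X$, and let* (SNC) *hold.*

(a) *The set $K(C)$ lies between $L_0(C)$ and its relative interior. If $X$ is finite dimensional, then $K(C)=L_0(C)$.*

(b) *If $X$ is uniformly convex, then $K(x)=L_0(x)$ whenever $x\in C$ has least norm in $x+\ker K'(0)$. In particular, $K(C)=L_0(C)$.*

**Proof.** We may assume that $K(0)=0$. Let $V$ be the span of $K(C)$, and put

$$A=K'(0),\qquad D=\operatorname{cl\,conv}K(C),\qquad E=\tfrac12(D-D).$$

The set $D$ is bounded because $K(C)\subset A(C)$. Hence $E$ is the unit ball of a norm $|\cdot|_E$ on $V$.

For $\|x\|<1$ we have $K'(x)X\subset V$, and (SNC) gives $E\subset\operatorname{cl}K'(x)(C)$. So the convex set $K'(x)(C)$ contains the interior of $E$ in $V$. Thus

$$\inf\{\|h\|\mid K'(x)h=v\}\le|v|_E\qquad(v\in V,\ \|x\|<1).\tag{3.1}$$

We claim that, for $z\in V$,

$$|z-K(a)|_E<r\le1-\|a\|\ \Longrightarrow\ K(x)=z\ \text{ for some }x\text{ with }\|x-a\|<r.\tag{3.2}$$

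The argument is the standard one based on Ekeland's variational principle, as in [4]. Put $\Phi=|z-K(\cdot)|_E$ and choose $\sigma\in(0,1)$ with $\Phi(a)<\sigma r$. The principle gives $x\in C$ with $\sigma\|x-a\|\le\Phi(a)$ that minimizes $\Phi+\sigma\|\cdot-x\|$ on $C$. In particular $\|x-a\|<r$ and $\|x\|<1$. Suppose $v=z-K(x)\ne0$. By (3.1) there is $h$ with $K'(x)h=v$ and $\sigma\|h\|<|v|_E$. Since $\Phi(x+th)=(1-t)|v|_E+o(t)$, this contradicts minimality. So (3.2) holds.

(a) Taking $a=0$ in (3.2) gives $\operatorname{int}E\subset K(C)$, and so $E\subset D$. These two sets have the same width in every direction, whence $D=E$. For general $a$, (3.2) now gives $K(a)+(1-\|a\|)E\subset E$, that is,

$$|K(a)|_E\le\|a\|\qquad(a\in C).\tag{3.3}$$

Differentiating at $0$ yields $A(C)\subset E$. Therefore

$$\operatorname{int}E\subset K(C)\subset A(C)\subset E.$$

This proves (a), since $K(C)$ is compact when $X$ is finite dimensional.

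(b) Let $x\in C$ have least norm in $x+\ker A$, and put $t=\|x\|$. By (3.1) and $A(C)\subset E$, we have $t=|Ax|_E$. By scaling and continuity it suffices to treat $0<t<1$.

As $s\downarrow0$ we have $|Ax-K(sx)|_E\le(1-s)t+o(s)$. By (3.2) there are points $x_s\in C$ with

$$K(x_s)=Ax,\qquad\|x_s-sx\|\le(1-s)t+o(s).$$

Together with (3.3), this gives $t\le\|x_s\|\le t+o(s)$. Let $\xi_s$ be a functional of norm one with $\xi_s(x_s)=\|x_s\|$. Then

$$t\le\xi_s(x_s)\le s\,\xi_s(x)+(1-s)t+o(s),$$

so $\xi_s(x)\to t$ and $\|x+x_s\|\to2t$. Uniform convexity gives $x_s\to x$, and hence $K(x)=Ax$. Finally, every closed affine subspace of a uniformly convex Banach space has a point of least norm, so $K(C)=A(C)$. □

Feasibility and objective values depend on $x$ only through the inner map, which gives the following.

**Corollary 3.1.** *Let* (SNC) *hold on the unit ball of a finite dimensional or uniformly convex Banach space. Then* (P) *and the convex problem $(\mathrm P_0)$ have the same feasible objective vectors. In the uniformly convex case, if $\bar x$ is efficient (weakly efficient, properly efficient) for $(\mathrm P_0)$, then the least-norm point of $\bar x+\ker K'(0)$ has the same property for* (P).

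The map $K$ itself need not be affine.

**Example 3.1.** Let $C$ be the Euclidean unit ball of $\mathbb R^{d-1}\times\mathbb R$, $d\ge2$, and let $B$ be that of $\mathbb R^{d-1}$. Put $\theta(y)=(1-y^2)^{-1/2}$ for $|y|\le\frac12$, and continue $\theta$ by its tangent lines. Define

$$K(x,y)=\theta(y)\,x.$$

This map is not affine and has a locally Lipschitz derivative. By convexity, $0<\theta(y)\le(1-y^2)^{-1/2}$ for $|y|<1$, so $K(C)\subset B$.

Let $a=(x,y)\in C$. If $|y|\le\frac12$, then $L_a(x',y)=\theta(y)x'$, so $L_a$ maps the section of $C$ at height $y$ onto $B$. If $y>\frac12$, put $c=\theta(\frac12)$. Then

$$L_a(x',\tfrac12)=\theta(y)x'-(\theta(y)-c)x.$$

As $x'$ runs over $|x'|\le1/c$, these points fill a ball of radius $\theta(y)/c$. Its centre has norm at most $\theta(y)/c-1$, because $|x|\le1/c$. So this ball contains $B$. The case $y<-\frac12$ is symmetric, and (SNC) holds. Dropping components gives nonaffine examples of every rank $1,\dots,d-1$.

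Without symmetry, $K(C)$ need not be an affine image of $C$ at all.

**Example 3.2.** Let

$$C=\{(x_1,x_2,t)\mid |x_1|\le\cos t,\ |x_2|\le\sin t,\ \tfrac\pi6\le t\le\tfrac\pi3\},\qquad K=\Big(\frac{x_1}{\cos t},\frac{x_2}{\sin t}\Big).$$

The map $K$ sends each section $t=\text{const}$ linearly onto $[-1,1]^2$, so (SNC) holds.

Up to an affine change of the target, an affine map onto $\mathbb R^2$ is $(\alpha x_1+\beta x_2,t)$ or $(x_1+\alpha t,x_2+\beta t)$. In the first case the image of $C$ has curved sides. In the second it is a union of rectangles indexed by $t$. By strict concavity, each of the four extreme coordinate values is attained on exactly one of these rectangles, along a side. If the image were a parallelogram, these would be its four sides. Adjacent sides share a vertex, so one rectangle would contain all the others. This is impossible, since the widths decrease with $t$ while the heights increase.

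## 4. Inner maps of full rank

Condition (SNC) bounds the rank of $K$ by $d$. At this maximal rank no further assumption is needed.

**Theorem 4.1.** *Let $C\subset\mathbb R^d$ be a convex body. If $K$ satisfies* (SNC) *and has rank $d$, then $K$ is affine on $C$.*

**Proof.** Identify the affine hull of $K(C)$ with $\mathbb R^d$. Put $D=\operatorname{conv}K(C)$ and $\Omega=\operatorname{int}C$. For $a\in\Omega$ we have $D\subset L_a(C)$, so $K'(a)$ is invertible.

In finite dimensions, a locally Lipschitz Gâteaux differentiable map is Fréchet differentiable. An everywhere differentiable map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ with everywhere invertible derivative is a local homeomorphism [15]. Hence $K:\Omega\to\operatorname{int}D$ is a local homeomorphism, and its local inverses are differentiable.

We show that it is bijective by lifting segments (cf. [13]). Fix $a\in\Omega$ and $z\in D$. Let $x(t)$ be the maximal lift in $\Omega$, starting at $a$, of the path $z+e^{-t}(K(a)-z)$, $t\ge0$. Then $K'(x)\dot x=z-K(x)$, that is, $L_x(x+\dot x)=z$. Since $L_x$ is injective, $x+\dot x\in C$. So $x(\cdot)$ is Lipschitz, and integration gives

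$$x(t)\in e^{-t}a+(1-e^{-t})C.$$

For bounded $t$ these sets lie in a compact subset of $\Omega$, so the lift exists for all $t\ge0$.

Consequently every segment from $K(a)$ to a point $z'\in\operatorname{int}D$ lifts. Let $S(z')$ be the end point of the lift. The map $S$ is continuous, because nearby segments are lifted by the same finite chain of local inverses, and $K\circ S$ is the identity. The set $\{x\in\Omega\mid S(K(x))=x\}$ contains $a$, is closed, and is open by local injectivity. It is therefore all of $\Omega$.

The area formula now gives

$$\operatorname{vol}D=\int_\Omega|\det K'(a)|\,da=\frac1{\operatorname{vol}C}\int_\Omega\operatorname{vol}L_a(C)\,da.$$

Since $L_a(C)\supset D$, it follows that $L_a(C)=D$ for almost every $a$.

Place the centroids of $C$ and $D$ at the origin. Affine bijections preserve centroids, so $L_a(0)=0$, or $K(a)=K'(a)a$, almost everywhere. Hence $t\mapsto K(ta)/t$ is constant on almost every ray. By continuity, $K(ta)=tK(a)$ for all $a\in C$ and $0\le t\le1$. Letting $t\downarrow0$ gives $K(a)=K'(0)a$. □

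## 5. Rigidity of twice continuously differentiable inner maps

From now on $C\subset\mathbb R^d$ is a convex body and $d\ge2$. Call $w\in\partial C$ *round* if, in orthonormal coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ centred at $w$, the set $C$ is given near $w$ by $t\ge\rho(y)$, where $\rho$ is $C^1$, $\rho(0)=0$, $\nabla\rho(0)=0$, and for some $\gamma>0$

$$(\nabla\rho(y)-\nabla\rho(b))\cdot(y-b)\ge\gamma|y-b|^2\qquad\text{for }y,b\text{ near }0.$$

A point of a $C^2$ boundary is round exactly when the Gauss curvature there is positive.

**Lemma 5.1.** *Let $u$ be $C^2$ near $C$, satisfy* (2.1), *and have no critical point in $C$. Put $Z=\{x\in C\mid u(x)=0\}\subset\partial C$. Then each round point of $Z$ has a neighbourhood in $Z$ homeomorphic to some $\mathbb R^k$, $k\ge0$.*

**Proof.** Use the above coordinates at a round point $w\in Z$, and write $\hat y=(y,\rho(y))$. Since $w$ minimizes $u$, we may scale $u$ so that $\nabla u(0)=(0,1)$. Near $0$ define

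$$\sigma(y)=\nabla_yu(\hat y)/\partial_tu(\hat y).$$

This map is $C^1$, $\sigma(0)=0$, and $\sigma'(0)$ is the symmetric matrix $Q=\nabla^2_{yy}u(0)$. For small $y$ and $b$,

$$\hat b\text{ minimizes }L_{\hat y}\text{ on }C\iff\nabla\rho(b)+\sigma(y)=0.\tag{5.1}$$

Let $Y$ be the sum of the eigenspaces of $Q$ with negative eigenvalues. Let $\pi_-$ be the orthogonal projection onto $Y$, and $\pi_+=I-\pi_-$. Choose $r>0$ so small that, for $|y|,|b|\le2r$, the local statements above hold, $\|\sigma'(y)-Q\|\le\gamma/2$, and

$$u''(\zeta)(\hat b-\hat y,\hat b-\hat y)<0\qquad\text{if }0\ne b-y\in Y,\ \zeta\in[\hat y,\hat b].\tag{5.2}$$

The last requirement can be met because $u''$ is continuous and $|\rho(b)-\rho(y)|/|b-y|$ is uniformly small for small $r$.

For $z\in Y$ with $|z|\le r$, consider

$$\Phi_z(b)=\nabla\rho(b)+\sigma(z+\pi_+b),\qquad|b|\le r.$$

Since $Q\pi_+$ is positive semidefinite, $\Phi_z$ is strongly monotone with modulus $\gamma/2$. So it has at most one zero. If $z$ is so small that $|\sigma(z)|<\gamma r/2$, then $\Phi_z(b)\cdot b>0$ for $|b|=r$, and $\Phi_z$ has a zero $b$ by Brouwer's theorem.

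For this zero put $y=z+\pi_+b$, so that $b-y\in Y$. By (5.1), (2.1) and Taylor's formula, for some $\zeta\in[\hat y,\hat b]$,

$$0\ge L_{\hat y}(\hat b)=u(\hat b)-\tfrac12u''(\zeta)(\hat b-\hat y,\hat b-\hat y).$$

As $u(\hat b)\ge0$, (5.2) forces $b=y$ and $u(\hat b)=0$. Thus $\hat b\in Z$ and $\pi_-b=z$.

Conversely, if $\hat b\in Z$ and $|b|\le r$, then $\hat b$ minimizes $L_{\hat b}$ on $C$. By (5.1), $b$ is the zero of $\Phi_{\pi_-b}$.

Hence $\pi_-$ is injective on the compact set $\{b\mid |b|\le r,\ \hat b\in Z\}$, and its image contains a neighbourhood of $0$ in $Y$. It is a homeomorphism onto its image, which proves the lemma with $k=\dim Y$. □

We use three standard facts about Čech cohomology with coefficients in $\mathbb Z_2$ [17, Chapter 6].

- Every class on a closed subset of a compact metric space extends to a neighbourhood of that subset.
- If $Z$ is a compact metric space and $b\in Z$, then $\check H^k(Z,\{b\})\cong H^k_c(Z\setminus\{b\})$.
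- A nonempty $k$-manifold $M$ without boundary has $H^k_c(M)\ne0$.

**Lemma 5.2.** *Let $u$ and $Z$ be as in Lemma* 5.1. *If $C$ is strictly convex and at most one point of $\partial C$ is not round, then $Z$ is a single point.*

**Proof.** By strict convexity, $L_a$ has a unique minimizer $T(a)$ on $C$. The map $T$ is continuous and fixes each point of $Z$. For $0<\delta<1$ consider the Frank–Wolfe step $R(a)=a+\delta(T(a)-a)$. By (2.1) there is a constant $c$, independent of $a$ and $\delta$, with

$$u(R(a))\le(1-\delta)u(a)+c\delta^2.$$

Hence $u\circ R^j\le(1-\delta)^j\max_Cu+c\delta$. Given a neighbourhood $U$ of $Z$ in $C$, take $\delta$ small and then $j$ large. We obtain a continuous map $R^j:C\to U$ that is the identity on $Z$.

Every cohomology class of $Z$ extends to some such $U$, and pulling back by $R^j$ extends it to $C$. Since $C$ is contractible, $\check H^k(Z,\{b\})=0$ for all $k$ and all $b\in Z$.

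Choose $b\in Z$ so that all points of $M=Z\setminus\{b\}$ are round. By Lemma 5.1, each component of $M$ is open in $M$ and is a manifold without boundary. A component of dimension $k$ would give $H^k_c(M)\ne0$, a contradiction. So $M$ is empty. □

**Theorem 5.1.** *Let $C$ be a strictly convex body with at most one boundary point that is not round. If $K$ is $C^2$ near $C$ and satisfies* (SNC), *then $K$ is affine on $C$. In particular,* (P) *is a convex program.*

**Proof.** Let $\phi$ be a component of $K$ that is not constant on $C$. By (SNC) it has no critical point in $C$. Apply Lemmas 5.2 and 2.1 to $\phi-\min_C\phi$ and to $\max_C\phi-\phi$. We find that $\phi$ has a unique minimizer $w$ and a unique maximizer $v$, and that its linearizations satisfy

$$L_w\le\phi\le L_v\qquad\text{on }C.$$

By (SNC), $L_w(y)=\phi(v)$ for some $y\in C$. Then $\phi(y)\ge\phi(v)$, so $y=v$ and $L_w(v)=L_v(v)$. In the same way $L_v(w)=L_w(w)$. The affine function $L_v-L_w$ is thus nonnegative on $C$ and vanishes at $\frac12(v+w)$, which is an interior point. It vanishes identically, and $\phi=L_w$ on $C$. □

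The lens of Example 1.3 is strictly convex and is round except at its two corners. So two exceptional points cannot be allowed.

## 6. A characterization in terms of curvature

We now show that on a strictly convex body with $C^2$ boundary, two exceptional points always destroy rigidity. The examples will be scalar functions $\psi$ with the property

$$L_a\le\psi\ \text{ on }C\quad\text{and}\quad\max_CL_a=0,\qquad\text{for every }a\in C.\tag{6.1}$$

This implies (SNC), because $L_a(x)\le\psi(x)=L_x(x)\le0$ and $L_a(C)$ is an interval.

A *flat direction* at a point of a $C^2$ boundary is a nonzero tangent vector in the kernel of the shape operator. One exists exactly when the Gauss curvature vanishes.

**Lemma 6.1.** *Let $C$ be a convex body with $C^1$ boundary and support function $h$. Let $\eta_0,\eta_1$ be linearly independent. Put $\nu=\eta_1-\eta_0$, $\eta_t=\eta_0+t\nu$, and*

$$\psi(x)=\max_{0\le t\le1}\,\big(\eta_t\cdot x-h(\eta_t)\big).$$

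(a) *The function $\psi$ is $C^1$, is not affine on $C$, and satisfies* (6.1).

(b) *Suppose also that $C$ is strictly convex with $C^2$ boundary, and let $b_t$ be the boundary point with outer normal $\eta_t$. Suppose that the Gauss curvature at $b_t$ is positive for $0<t<1$, and that for $i=0,1$ there is a flat direction $e_i$ at $b_i$ with $\nu\cdot e_i\ne0$. Then $\psi$ is $C^2$.*

**Proof.** (a) The function $k(t)=h(\eta_t)$ is strictly convex. Indeed, if it were affine on an interval, a support point for the midpoint would have two independent normals. Therefore

$$k^*(y)=\max_{0\le t\le1}\,(ty-k(t))$$

is $C^1$, and its derivative is the unique maximizing $t$. We have $\psi(x)=\eta_0\cdot x+k^*(\nu\cdot x)$. Each linearization of $\psi$ is one of the functions $\eta_t\cdot x-h(\eta_t)$, which gives (6.1). At a boundary point with outer normal $\eta_t$ the gradient of $\psi$ is $\eta_t$, so $\psi$ is not affine on $C$.

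(b) Here $k$ is $C^1$ on $[0,1]$, with $k'(t)=\nu\cdot b_t$. Let $W_t$ be the shape operator at $b_t$, and let $\nu_t\neq0$ be the tangential part of $\nu$. For $0<t<1$ the Gauss map is a local $C^1$ diffeomorphism at $b_t$. Hence $k$ is $C^2$ on $(0,1)$, and

$$|\eta_t|\,k''(t)=W_t^{-1}\nu_t\cdot\nu_t>0.$$

By the Cauchy–Schwarz inequality, the right side is at least $(\nu\cdot e)^2/(W_te\cdot e)$ for every nonzero tangent vector $e$ at $b_t$. Taking for $e$ the tangential part of $e_i$ shows that $k''(t)\to\infty$ as $t\to0$ and as $t\to1$.

The continuous function $(k^*)'$ is the inverse of $k'$ on $[k'(0),k'(1)]$ and is constant on either side of this interval. Its derivative inside the interval is $1/k''$, which tends to $0$ at both ends. So $k^*$ and $\psi$ are $C^2$. □

By part (a), no convex body with $C^1$ boundary and $d\ge2$ is rigid for $C^1$ maps. For $C^2$ maps we have the following.

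**Theorem 6.1.** *Let $C\subset\mathbb R^d$, $d\ge2$, be a strictly convex body with $C^2$ boundary. The following are equivalent.*

(a) *Every map that is $C^2$ near $C$ and satisfies* (SNC) *is affine on $C$.*

(b) *The Gauss curvature of $\partial C$ vanishes at no more than one point.*

**Proof.** Theorem 5.1 shows that (b) implies (a). Suppose that (b) fails. We find a projective image of $C$ to which Lemma 6.1(b) applies.

Assume $0\in\operatorname{int}C$. The polar body $C^\circ$ is strictly convex. For $b\in\partial C$ let $\xi(b)$ be the outer normal with $\xi(b)\cdot b=1$. This defines a homeomorphism from $\partial C$ onto $\partial C^\circ$. Let $\Delta\subset\partial C^\circ$ be the image of the set of points of zero curvature. It is compact and has at least two points. It is not all of $\partial C^\circ$, since a point of $C$ farthest from $0$ has positive curvature.

*Step 1: there is a closed half-space $H\supset\Delta$ whose boundary $\Pi$ contains two distinct points of $\Delta$.* This is clear if $\Delta$ lies in a hyperplane. Otherwise, join an interior point of $\operatorname{conv}\Delta$ to a point of $\partial C^\circ\setminus\Delta$. The latter is an extreme point of $C^\circ$ and so lies outside $\operatorname{conv}\Delta$. The segment therefore crosses the boundary of $\operatorname{conv}\Delta$ at an interior point of $C^\circ$. That point is not in $\Delta$, so a hyperplane supporting $\operatorname{conv}\Delta$ there contains at least two points of $\Delta$.

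Write the two points as $\xi_i=\xi(b_i)$, $i=0,1$, and let $e_i$ be a flat direction at $b_i$. The open segment $(\xi_0,\xi_1)$ lies in $\Pi\cap\operatorname{int}C^\circ$. Hence the open set $\operatorname{int}H\cap\operatorname{int}C^\circ$ is nonempty. Let $\zeta$ be a point of it, to be specified in Step 3.

*Step 2: the projective image.* Put $\omega(x)=1-\zeta\cdot x$, which is positive on $C$, and $J(x)=x/\omega(x)$. Then $\tilde C=J(C)$ is a strictly convex body with $C^2$ boundary, and for every vector $\xi$,

$$1-(\xi-\zeta)\cdot J(x)=\frac{1-\xi\cdot x}{\omega(x)}.\tag{6.2}$$

So $\xi(b)-\zeta$ is an outer normal of $\tilde C$ at $J(b)$. The second fundamental form at $b$ is a positive multiple of the Hessian at $b$ of the restriction of $1-\xi(b)\cdot x$ to $\partial C$. By (6.2), $J'(b)$ therefore maps the flat directions at $b$ onto those at $J(b)$.

The vectors $\eta_i=\xi_i-\zeta$ are linearly independent because $\zeta\notin\Pi$. For $0<t<1$, the ray from $\zeta$ in the direction $\eta_t$ crosses $\Pi$ at a point of $(\xi_0,\xi_1)\subset\operatorname{int}C^\circ$. It thus meets $\partial C^\circ$ outside $H$, and hence outside $\Delta$. So $\tilde C$ has positive curvature at the point with outer normal $\eta_t$.

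*Step 3: the choice of $\zeta$.* Let $\tilde e_0=J'(b_0)e_0$. Then $\eta_0\cdot\tilde e_0=0$, and differentiating (6.2) with $\xi=\xi_1$ gives

$$\omega(b_0)^2\,(\eta_1-\eta_0)\cdot\tilde e_0=(\xi_1\cdot e_0)(1-\zeta\cdot b_0)-(1-\xi_1\cdot b_0)(\zeta\cdot e_0).$$

The right side is a nonconstant affine function of $\zeta$, because $b_0$ and $e_0$ are linearly independent and $1-\xi_1\cdot b_0>0$. The same argument applies at $b_1$. Choose $\zeta$ outside the two hyperplanes on which these functions vanish.

*Step 4: the example.* Lemma 6.1 now gives a $C^2$ function $\psi$ that is not affine on $\tilde C$ and satisfies (6.1) there. Define

$$\phi(x)=\omega(x)\,\psi(J(x)).$$

The operation $\ell\mapsto\omega\,(\ell\circ J)$ is a bijection of the space of affine functions. It takes the linearization of $\psi$ at $J(a)$ to that of $\phi$ at $a$. Since $\omega>0$ on $C$, it preserves both inequalities and the property of having maximum $0$. Hence $\phi$ is $C^2$ near $C$, is not affine on $C$, and satisfies (6.1). So (a) fails. □

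**Corollary 6.1.** *Let $C$ be the unit ball of the $\ell_q$ norm on $\mathbb R^d$, where $d\ge2$ and $1<q<\infty$. Every $C^2$ map satisfying* (SNC) *is affine on $C$ if and only if $q\le2$.*

**Proof.** For $q>2$ the boundary is $C^2$ and its curvature vanishes on each coordinate axis, so Theorem 6.1 applies.

For $q\le2$ the function $\Theta(x)=\sum_i|x_i|^q$ is $C^1$ and strongly convex on $C$. In local graph coordinates we therefore have, for some $c>0$,

$$0=\Theta(\hat b)-\Theta(\hat y)\ge\nabla\Theta(\hat y)\cdot(\hat b-\hat y)+c|\hat b-\hat y|^2.$$

Here $\nabla\Theta(\hat y)$ is a bounded positive multiple of $(\nabla\rho(y),-1)$. It follows that $\rho$ is strongly convex. So every boundary point is round, and Theorem 5.1 applies. □

**Remark 6.1.** These results depend on the requirement $\mu\in C-a$, which is the form stated in [10] and the form needed in Theorem 2.1. Suppose it is weakened to $\mu\in\kappa(C-a)$ for a fixed $\kappa>1$. Then $K(x)=x+\varepsilon\chi(x)$ qualifies on any convex body, provided that $\chi$ is smooth with support in $\operatorname{int}C$ and $\varepsilon$ is small. The proof of [10, Theorem 3.2] remains valid for $\mu\in\operatorname{cone}(C-a)$. Theorem 5.1 shows that some such weakening is necessary if the condition is to cover nonconvex problems with $C^2$ inner maps on an ellipsoid.

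**Remark 6.2.** Theorem 6.1 does not classify bodies whose boundaries have corners or contain segments. Also, Lemma 5.2 uses compactness, and we do not know whether Theorem 5.1 extends to the unit ball of an infinite dimensional Hilbert space. There Theorem 3.1 shows that $K$ is affine on $C\cap(\ker K'(0))^\perp$ and maps this set onto $K(C)$.

## References

[1] Q.H. Ansari, S. Schaible and J.C. Yao, "η-Pseudolinearity," *Rivista di Matematica per le Scienze Economiche e Sociali* 22 (1999) 31–39.

[2] A. Ben Nejma, "Polyak–Łojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions," preprint (2025).

[3] C. Criscitiello, Q. Rebjock and N. Boumal, "If a smooth function is globally PŁ and coercive, then it has a unique minimizer," online note (2025).

[4] I. Ekeland, "An inverse function theorem in Fréchet spaces," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire* 28 (2011) 91–105.

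[5] I. Fatkhullin, N. He and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[6] M.A. Hanson, "On sufficiency of the Kuhn–Tucker conditions," *Journal of Mathematical Analysis and Applications* 80 (1981) 545–550.

[7] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in: *Proceedings of the 30th International Conference on Machine Learning* (2013) pp. 427–435.

[8] J. Jahn and E. Sachs, "Generalized quasiconvex mappings and vector optimization," *SIAM Journal on Control and Optimization* 24 (1986) 306–322.

[9] V. Jeyakumar, "Composite nonsmooth programming with Gâteaux differentiability," *SIAM Journal on Optimization* 1 (1991) 30–41.

[10] V. Jeyakumar and X.Q. Yang, "Convex composite multi-objective nonsmooth programming," *Mathematical Programming* 59 (1993) 325–343.

[11] E. Levin, J. Kileel and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," *Mathematical Programming* 209 (2025) 63–111.

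[12] A. Nishioka, "Revisiting invex functions: Explicit kernel constructions and characterizations," arXiv:2510.05523.

[13] R. Plastock, "Homeomorphisms between Banach spaces," *Transactions of the American Mathematical Society* 200 (1974) 169–183.

[14] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," arXiv:2303.00096.

[15] J. Saint Raymond, "Local inversion for differentiable functions and the Darboux property," *Mathematika* 49 (2002) 141–158.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, Cambridge, 2014).

[17] E.H. Spanier, *Algebraic Topology* (McGraw-Hill, New York, 1966).

[18] M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion, "Linearization algorithms for fully composite optimization," in: *Proceedings of the 36th Conference on Learning Theory* (2023).

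[19] C. Zălinescu, "A critical view on invexity," *Journal of Optimization Theory and Applications* 162 (2014) 695–704.
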